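\documentclass[]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}

\title{Unique Equilibria in All-Pay Auctions with Agent Failures:\\ Arbitrary Known Values, or Up to Four Private Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An all-pay auction whose bidders independently fail to participate is known to have a unique equilibrium when all bidders value the item equally and at most one is sure to participate. We remove the assumption of equal values. If every bidder fails with positive probability, we show that there is exactly one equilibrium in two settings: any number of bidders with arbitrary publicly known values, and up to four bidders with independent private values drawn from arbitrary bounded distributions. Values, distributions and failure probabilities may all differ between bidders.

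For three bidders with bounded atomless value distributions, we also show that there is at most one equilibrium even if some or all of the bidders never fail.
\end{abstract}

\section{Introduction}

In a crowdsourcing contest, a patent race or a lobbying campaign, every competitor bears the cost of its effort and only the best one is rewarded. The \emph{all-pay auction} is the standard model of these interactions. In many of them a competitor does not know which rivals will turn up, and the prize is worth more to some rivals than to others.

To predict bids or revenue in such an auction, one needs to know whether its equilibrium is unique. With three or more identical bidders who always participate, it is not \citep{BKV96}. \citet{LLBR17} showed that agent failures restore uniqueness: if bidders fail independently and at most one is sure to participate, there is a single equilibrium. Their theorem requires every bidder to have the same, commonly known, value, and they leave heterogeneous values for future research.

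This paper extends their theorem in two directions. When every bidder may fail, the equilibrium is unique for \emph{any number of bidders with arbitrary known values} (Theorem~\ref{thm:known}). It is also unique for \emph{up to four bidders with arbitrary bounded independent private values} (Theorem~\ref{thm:four}); the distributions may have atoms, gaps and different supports. For three bidders with atomless distributions, failures are not needed to rule out a second equilibrium (Theorem~\ref{thm:three}). As far as we know, uniqueness for unrestricted asymmetric distributions was previously established only for two bidders.

The difficulty lies in the supports of the bids. With equal values they are intervals with a common upper end, so the equilibrium can be solved from the highest bid downwards. With different values a bidder may stop early, or skip a range of bids and return above it. We do not try to determine this pattern. We compare two hypothetical equilibria at equal quantiles of the highest bid, and show that a difference between them, once present, cannot disappear.

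Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:known} treats known values and Section~\ref{sec:private} treats private values. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

\citet{BKV96} described the equilibria of the complete-information all-pay auction, and \citet{Sie09} determined equilibrium payoffs in a broad class of complete-information contests. \citet{Bos11} studied all-pay auctions with a random number of bidders. The closest work to ours is \citet{LLBR17}, whose model of failures we adopt. Similar uncertainty about one's rivals appears in price competition when consumers consider only some of the firms; see \citet{AV22}.

With private values, the two-bidder auction is well understood. \citet{AL96} treated distributions with densities, \citet{Sie14} treated finitely many types, and \citet{Din26} recently gave a formula for the unique equilibrium under arbitrary bounded distributions. With three or more heterogeneous bidders, \citet{PR10} showed that bidders may drop out or bid discontinuously. Uniqueness holds when costs have Pareto distributions \citep{PR20}. \citet{LKDT18} state a uniqueness result for an asymmetric contest in which bids are strictly increasing in type, a property that equilibria in our setting need not have.

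Several of our tools come from earlier work. The arguments excluding atoms and empty ranges of bids are standard \citep{BKV96}. We represent values by quantiles as in \citet{Din26}, and when only two bidders are active we use the matching identity of \citet{AL96}, in the form given by \citet{Din26}. Describing each player's behavior as a function of an aggregate is familiar from other contests \citep{CH05}. Proving uniqueness by counting indices goes back to \citet{Die72}.

\section{Model}\label{sec:model}

There are $n\ge2$ bidders and one item. Bidder $i$ participates with probability $p_i\in(0,1]$, and is \emph{reliable} if $p_i=1$. A participant privately draws a value from a bidder-specific distribution on $(0,\bar v]$. All these draws are independent, and their distributions are common knowledge. Values are \emph{known} if each value distribution is a point mass.

Participants simultaneously submit nonnegative bids and pay them. The highest bidder receives its value, and ties are broken uniformly. In an \emph{equilibrium}, possibly mixed, almost every submitted bid is a best response for the value that submits it. We identify equilibria that give each bidder the same joint distribution of value and bid. If $F_i$ is the CDF of bidder $i$'s bid when it participates, we write
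\[
G_i(b)=1-p_i+p_iF_i(b),\qquad G(b)=\prod_{i=1}^nG_i(b).
\]

An equilibrium is \emph{nondegenerate} if almost every positive bid earns a positive expected profit. Every equilibrium is nondegenerate when
\begin{equation}\label{eq:nondeg}
\text{each bidder has an atomless value distribution or has no reliable opponent.}
\end{equation}
Indeed, a bidder with no reliable opponent can secure a positive profit by bidding $0$. Moreover, each bidder has at most one value for which a positive bid is optimal and earns nothing, since any higher value would profit by copying that bid.

\subsection{Auctions with Equal Values}

Suppose that all values equal $1$, that $p_1\le\dots\le p_n$, and that $p_{n-1}<1$. Theorem~1 of \citet{LLBR17} states that the equilibrium is unique, that each participant earns $\prod_{j<n}(1-p_j)$, and that there is a single continuous function $z$ with $G_i=z$ wherever bidder $i$ has positive density.

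\section{Every Bidder with Own Value}\label{sec:known}

In this section bidder $i$ has a known value $v_i>0$.

\subsection{Equilibrium Properties}

\begin{thm}\label{thm:known}
With known values and any number of bidders, there is at most one nondegenerate equilibrium. In it, a participant with value $v$ earns $\Phi(v)=\max_b\,(vG(b)-b)$, and
\[
G_i(b)=\max\{1-p_i,\;z_{v_i}(b)\},\qquad\text{where}\quad z_v(b)=\max_{0\le b'\le b}\frac{vG(b')}{\Phi(v)+b'}.
\]
If no bidder is reliable, the auction has exactly one equilibrium. If just one bidder is reliable and no bidder has a lower value, it has at most one.
\end{thm}

The last two sentences cover all the auctions in the theorem of \citet{LLBR17}. Their function $z$ is replaced by one function for each value. Participants with the same value still earn the same profit, however different their failure probabilities are.

\subsection{Examples}

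The first example shows that supports need not be intervals.

\begin{example}
Let the values be $(\frac43,\frac43,1)$ and let every $p_i$ be $\frac12$. The equilibrium is
\[
\begin{array}{lll}
G_1=G_2=\frac12+\frac67b, & G_3=\frac78 & \text{on }[0,\frac7{36}],\\[4pt]
G_1=G_2=\sqrt{b+\frac14}, & G_3=\dfrac{7+12b}{16\sqrt{b+1/4}} & \text{on }[\frac7{36},\frac34].
\end{array}
\]
Bidders $1$ and $2$ earn $\frac7{12}$ from every bid in $(0,\frac34]$. Bidder $3$ earns $\frac14$ at $0$ and on $[\frac7{36},\frac34]$, and strictly less in between.
\end{example}

The second shows that, once values differ, having at most one reliable bidder is not enough for uniqueness.

\begin{example}
Let the values be $(1,1,2)$ and the participation probabilities $(\frac12,\frac12,1)$. It is an equilibrium for bidders $1$ and $3$ to bid uniformly on $[0,1]$ while bidder $2$ bids $0$: a bid $b\in(0,1]$ earns the three bidders $0$, $b(b-1)/2$ and $1$, respectively. Exchanging bidders $1$ and $2$ gives another equilibrium. Both are degenerate.
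\end{example}

\section{Every Bidder with Own Value Distribution}\label{sec:private}

We now allow arbitrary distributions on $(0,\bar v]$.

\begin{thm}\label{thm:three}
If $n\le3$, there is at most one nondegenerate equilibrium. In particular, there is at most one equilibrium whenever~\eqref{eq:nondeg} holds, for instance with atomless distributions and any participation probabilities.
\end{thm}

\begin{thm}\label{thm:four}
If $n\le4$ and no bidder is reliable, there is exactly one equilibrium.
\end{thm}

The two proofs begin in the same way. We show that two equilibria can merge, as bids increase, only at the upper end of a gap in some bidder's support. At the lower end of that gap, another bidder is relatively better off in the equilibrium that has the gap. With three bidders this advantage persists through the gap, so the equilibria cannot merge.

With four bidders a second gap can open inside the first. We show that the advantage survives the inner gap when the two equilibria are close to each other. A fixed point index argument then turns this local statement into uniqueness.

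\section{Conclusion and Discussion}

Uniqueness under agent failures does not depend on bidders valuing the item equally. When every bidder may fail, it holds for all known values, and for all bounded independent private values with at most four bidders, even though the supports lose their simple structure.

Our theorems do not cover five or more bidders with private values. The proof uses the fact that when two of four bidders are inactive, the others play a two-bidder auction. They also do not cover four privately informed bidders of whom one is reliable. Efficient computation of the equilibrium, and failures that are correlated between bidders, are natural subjects for further work.

\newpage
\appendix

\subsection*{Equilibrium Paths}

We first set up notation for all three proofs. Rank bidder $i$'s types by value, with failure at the bottom. Let $v_i:(1-p_i,1]\to(0,\bar v]$ be the resulting left-continuous quantile function, and let $v_i^+$ be its right limit.

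A \emph{box} is a product $[f,h]=\prod_i[f_i,h_i]$ with $1-p_i\le f_i\le h_i\le1$. The \emph{full box} has $f_i=1-p_i$ and $h_i=1$. Put $s_0=\prod_if_i$ and $\bar s=\prod_ih_i$. A \emph{path} of the box is a pair $Q=(q,\beta)$ of continuous nondecreasing functions $q:[s_0,\bar s]\to[f,h]$ and $\beta:[s_0,\bar s]\to\mathbb R$, with $\prod_iq_i(s)=s$ and $\beta(s_0)=0$, such that for every $i$ and $z\in(f_i,h_i]$,
\begin{equation}\label{eq:path}
\sigma_i(z):=\min\{s:q_i(s)\ge z\}\quad\text{maximizes}\quad v_i(z)W_i(s)-\beta(s).
\end{equation}
Here $W_i=\prod_{j\ne i}q_j$. We write $U_i(v)=\max_s(vW_i(s)-\beta(s))$. When $s_0=0$, we consider only the paths constructed in the next lemma.

\begin{lem}\label{lem:path}
Every equilibrium defines a path of the full box, which determines the equilibrium, and in which $U_i(v)$ is the profit of a participant $i$ with value $v$. If no bidder is reliable, every path of the full box arises in this way.
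\end{lem}

\begin{proof}
A bidder who ties for the highest bid with positive probability gains by bidding slightly more. Hence almost every bid $b$ submitted with value $v$ wins with probability $\prod_{j\ne i}G_j(b)$ and maximizes $v\prod_{j\ne i}G_j(b)-b$. In particular, if $G(0)>0$, at most one bidder has $G_i(0)>1-p_i$.

If $i$ had an atom at $b>0$, no opponent would bid in some $(b-\varepsilon,b]$, and $i$ could lower its bid. So every $G_i$ is continuous on $[0,\infty)$. If the last zero of $G$ were some $b>0$, say with $G_k(b)=0$, no opponent of $k$ would bid in some $(0,b+\varepsilon]$, and $k$ could lower its bids in $(b,b+\varepsilon]$. So $G>0$ on $(0,\infty)$. Finally, $G$ is strictly increasing until it reaches $1$, since bids just above a maximal flat interval could be lowered profitably.

On $[G(0),1]$ let $\beta=G^{-1}$ and $q_i=G_i\circ\beta$. If $G(0)>s_0$, exactly one bidder has an atom at $0$. On $[s_0,G(0)]$ we then put $\beta=0$ and vary only that bidder's coordinate, so that $q(s_0)=f$.

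Adding the incentive constraints of two values shows that the higher value's best responses are at least as high as the lower value's. Thus the $z$-quantile of $i$'s values submits the $z$-quantile of its bids, which is $\beta(\sigma_i(z))$. This gives~\eqref{eq:path} for almost every $z$, and for every $z$ by left continuity.

Conversely, given a path, let quantile $z$ bid $\beta(\sigma_i(z))$. By Lemma~\ref{lem:basic}(b) below, participants tie with probability zero, so~\eqref{eq:path} says that these bids are best responses.
\end{proof}

For $s>0$ let $v_i[s]=v_i(q_i(s))$, read as $0$ if $q_i(s)=f_i$, and define
\[
u_i(s)=U_i(v_i[s]),\qquad y_i(s)=\frac{v_i[s]}{q_i(s)},\qquad \ell_{i,s}(t)=y_i(s)\,t-u_i(s).
\]
Since $W_i(t)\ge t/q_i(s)$ whenever $q_i(t)\le q_i(s)$, we have
\begin{equation}\label{eq:line}
\ell_{i,s}(t)\le\beta(t)\quad\text{whenever }q_i(t)\le q_i(s).
\end{equation}
The \emph{slack} of $i$ at $s$ is $\beta(s)-\ell_{i,s}(s)$. The bidder is \emph{tight} if this is zero, and \emph{slack} otherwise. By left continuity, an increasing limit of tight points is tight.

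Bidder $i$ \emph{rises} at $s>s_0$ if $q_i(t)<q_i(s)$ for all $t<s$. Otherwise it is \emph{frozen} at $s$. Some bidder rises at every $s>s_0$. A rising bidder is tight, and its value is at least $\beta(s)$.

\begin{lem}\label{lem:basic}
\textup{(a)} The functions $q$ and $\beta$ are Lipschitz away from $s=0$. Let $\theta_i=sq_i'/q_i$. Almost everywhere, $\sum_i\theta_i=1$, frozen bidders have $\theta_i=0$, and rising bidders satisfy
\begin{equation}\label{eq:foc}
\beta'=v_i[s]\,W_i'=y_i(1-\theta_i).
\end{equation}
In particular, $q$ determines $\beta$.

\textup{(b)} Let $s>s_0$. If $\beta(s)=0$, just one bidder has $q_i(s)>f_i$. If $\beta(s)>0$, at least two bidders rise at $s$, and $\beta(t)<\beta(s)$ for $t<s$.
\end{lem}

\begin{proof}
(a) Between $t$ and $s>t$, each of $\log q_i$ and $\log W_i$ grows by at most $\log(s/t)$. A bidder rising at $s$ gives $\beta(s)-\beta(t)\le\bar v(W_i(s)-W_i(t))$. Equation~\eqref{eq:foc} is the first-order condition for~\eqref{eq:path}.

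(b) If $\beta$ is constant on $[a,s]$ and $i$ rises at $t\in(a,s)$, then $W_i(t)=W_i(s)$ by~\eqref{eq:path}. So only one coordinate changes on $[a,s]$, which proves the first assertion. Now suppose that only $i$ rises at $s$, and let $[a,s]$ be the maximal interval on which only $q_i$ changes. Then $W_i$ is constant there, and so is $\beta$, since $i$ is tight at $s$. If $a>s_0$, another bidder rises at $a$ and would gain by moving to $s$. Thus $a=s_0$ and $\beta(s)=0$.
\end{proof}

A path is \emph{nondegenerate} if $u_i(s)>0$ whenever $i$ rises at $s$. This holds if $s_0>0$, and it holds for the path of a nondegenerate equilibrium.

\begin{lem}\label{lem:order}
In a nondegenerate path, if $i$ rises at $s$ and $k$ is frozen at $s$, then $y_i(s)>y_k(s)$ and $u_i(s)>u_k(s)$.
\end{lem}

\begin{proof}
If $q_k(s)=f_k$, then $y_k(s)=u_k(s)=0$. Otherwise let $t=\sigma_k(q_k(s))<s$. We have $\ell_{i,s}(s)=\beta(s)\ge\ell_{k,s}(s)$ and $\ell_{i,s}(t)<\beta(t)=\ell_{k,s}(t)$. The strict inequality follows from $q_i(t)<q_i(s)$ if $t>0$, and from $u_i(s)>0$ if $t=0$. So $\ell_{i,s}$ has the larger slope and the smaller value at $0$.
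\end{proof}

We next obtain paths as fixed points, assuming that no bidder is reliable. Reparametrize each path by $\tau\in[0,1]$ so that $\log s$ is affine in $\tau$, and write $g_i=\log q_i$. Let $\Lambda=-\sum_i\log(1-p_i)$. Let $X$ be the set of maps $[0,1]\to[-\Lambda,0]^n$ with nondecreasing $\Lambda$-Lipschitz coordinates. Let $Y$ be the set of maps $\pi:[0,1]\to\mathbb R^n$ with $\pi(0)=0$ and nondecreasing $n\bar v\Lambda$-Lipschitz coordinates. Both sets are convex, and compact in the uniform norm. For a box $B=[f,h]$ put
\[
X_B=\Big\{g\in X:\ g(0)=\log f,\ g(1)=\log h,\ \textstyle\sum_ig_i\text{ is affine}\Big\}.
\]
Extend $v_i$ by $0$ on $[0,1-p_i]$ and put $v_i^+(1)=\bar v$. For $g\in X$ let $W_i=\exp\sum_{j\ne i}g_j$, and let $P(g)$ consist of the $\pi\in Y$ with
\[
v_i(e^{g_i})\,dW_i\le d\pi_i\le v_i^+(e^{g_i})\,dW_i\quad\text{for all }i.
\]
Define a correspondence on $X\times Y$ by
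\[
\Gamma_B(g,\pi)=\Big(\arg\max_{\hat g\in X_B}\sum_i\int\pi_i\,d\hat g_i\Big)\times P(g).
\]

\begin{lem}\label{lem:fixed}
Suppose that no bidder is reliable. Then $\Gamma_B$ has nonempty convex values, and its graph is closed jointly in $(B,g,\pi)$. If $(g,\pi)$ is a fixed point, then $g$ belongs to a path of $B$. In particular, an equilibrium exists.
\end{lem}

\begin{proof}
The graph of $P$ is closed because $v_i$ is lower semicontinuous and $v_i^+$ is upper semicontinuous. The objective is jointly continuous, and $B\mapsto X_B$ has a closed graph. To see that it is also lower hemicontinuous, let $\lambda_i=\log(h_i/f_i)$, and let $\hat\lambda_i$ be the corresponding numbers for a nearby box. Replace $g_i'$ by $ag_i'+\hat\lambda_i-a\lambda_i$, where $a\le1$ is the largest number with $a\lambda_i\le\hat\lambda_i$ for all $i$. Then $a\to1$ as the boxes converge. The maximum theorem now gives the first assertion.

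Let $(g,\pi)$ be a fixed point, and ignore bidders with $\lambda_i=0$. The maximization distributes a constant total rate among the $g_i'$, subject to $\int g_i'=\lambda_i$. Lagrange multipliers $C_i$ for these constraints exist, because the optimal value is concave in $\lambda$ and $\lambda$ is in the relative interior of a simplex. Hence $dg_i$ is supported where $\pi_i+C_i$ equals $\beta:=\max_j(\pi_j+C_j)$. Normalize the multipliers so that $\beta(0)=0$.

For $z\in(f_i,h_i]$, the function $v_i(z)W_i-\pi_i$ is nondecreasing until $g_i$ first reaches $\log z$, and nonincreasing afterwards. At that point $\beta=\pi_i+C_i$, while $\beta\ge\pi_i+C_i$ everywhere. This proves~\eqref{eq:path}. Existence follows from the Kakutani--Fan--Glicksberg theorem and Lemma~\ref{lem:path}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:known}}

Order the bidders so that $v_1\ge\dots\ge v_n$, and let $a_i$ be their profits in a nondegenerate equilibrium. If $G_k(0)=0$ for some $k$, then by Lemma~\ref{lem:basic}(b) another bidder submits arbitrarily small positive bids, and earns zero. So $G(0)>0$, every $a_i$ is positive, and $q(s_0)=f$. Condition~\eqref{eq:path} gives
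\begin{equation}\label{eq:R}
q_i(s)=\max\{f_i,R_i(s)\},\qquad R_i(s)=\max_{t\le s}\frac{v_it}{a_i+\beta(t)}.
\end{equation}
In particular $R_i(1)=1$, that is, $a_i=\max_t(v_it-\beta(t))$. These are the formulas in the theorem, and they show that $a_1\ge\dots\ge a_n$.

Take a second nondegenerate equilibrium, marked by tildes. Adding a constant to $\tilde\beta$ and subtracting it from every $\tilde a_i$ preserves~\eqref{eq:R}, so we may assume $a_1=\tilde a_1$. We claim that $a_i=\tilde a_i$ for all $i$. Otherwise let $m$ be the first index where they differ; by symmetry, assume $a_m>\tilde a_m$. Let $s>0$ be the largest maximizer of $v_mt-\beta(t)$.

For $j\ge m$, the function $v_jt-\beta(t)$ has a maximizer in $[s_0,s]$, so $q_j(s)=1$. For $j<m$ and $0<t\le s$, we use $\tilde\beta(t)>v_mt-a_m$ and $a_j\ge a_m$ to get
\[
\frac{v_jt}{a_j+\tilde\beta(t)}<\frac{v_jt}{a_j-a_m+v_mt}\le\frac{v_js}{a_j-a_m+v_ms}=\frac{v_js}{a_j+\beta(s)}\le q_j(s).
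\]
Thus $\tilde R_j(s)<q_j(s)$ for $j<m$. If $s=1$, this contradicts $\tilde R_1(1)=1$. If $s<1$, then for $t$ slightly above $s$ we have $\tilde q_j(t)\le q_j(s)$ for every $j$. Multiplying gives $t\le s$, a contradiction. The claim follows.

Now let $x_i=\log(q_i/\tilde q_i)$, so that $\sum_ix_i=0$. If $x_i(s)>0$ and $i$ rises at $s$ in the first path, then
\[
a_i+\beta(s)=v_iW_i(s)<v_i\tilde W_i(s)\le a_i+\tilde\beta(s).
\]
Hence $\sum_i\max\{x_i,0\}$ has nonpositive derivative almost everywhere on $\{\beta\ge\tilde\beta\}$. By symmetry, the same is true of $\sum_i\max\{-x_i,0\}$ on $\{\beta\le\tilde\beta\}$. The two sums are equal, so they are nonincreasing. They start at zero: this is clear if $s_0>0$, and if $s_0=0$ both paths begin by moving only the coordinate of the single reliable bidder. Therefore $q=\tilde q$, and the equilibria coincide.

If no bidder is reliable, an equilibrium exists by Lemma~\ref{lem:fixed}, and~\eqref{eq:nondeg} holds. If just one is reliable, its profit is positive. If it also has the lowest value, any other bidder earns at least as much by bidding just above its highest bid. So again every equilibrium is nondegenerate. \qed

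\subsection*{Proof of Theorem~\ref{thm:three}}

The lemmas in this part allow $n\le4$, as they are also used for Theorem~\ref{thm:four}. We make $n=4$ by adding \emph{dummy} bidders with $f_i=h_i=1$.

Let $Q$ and $\tilde Q$ be distinct nondegenerate paths of the same box. Put
\[
x_i=\log(q_i/\tilde q_i),\qquad s^*=\sup\{s:x(s)\ne0\}.
\]
Then $\sum_ix_i=0$, $x(s^*)=0$ and $\tilde W_i=e^{x_i}W_i$. At least two bidders have $q_i(s^*)>f_i$, since otherwise the paths would agree below $s^*$. So both paths have positive bids near $s^*$.

Add a constant to $\tilde\beta$, and subtract it from each $\tilde U_i$, so that $\tilde\beta(s^*)=\beta(s^*)$. This affects neither slacks nor the conclusions of Lemma~\ref{lem:order}. Let
\[
D=\beta-\tilde\beta,\qquad\Delta_i=\tilde U_i-U_i.
\]
Exchanging the paths changes the signs of $x$, $D$ and $\Delta$. The definitions give, at any $s>0$,
\begin{align}
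\text{slack of $i$ in $Q$}&\ \ge\ D+v_i[s](\tilde W_i-W_i)-\Delta_i(v_i[s]),\label{eq:slack}\\
\Delta_i(\tilde v_i[s])&\ \le\ D+\tilde v_i[s](\tilde W_i-W_i)\quad\text{if $i$ is tight in $\tilde Q$.}\label{eq:tight}
\end{align}

\begin{lem}\label{lem:exc}
Suppose that $x_i(e)=0$. If $x_i>0$ on $[s,e)$, then $\Delta_i$ is nondecreasing on $[v_i[s],v_i[e]]$ and is at most $D(e)$ there. If $x_i<0$ on $[s,e)$, then $\Delta_i$ is nonincreasing on $[\tilde v_i[s],v_i[e]]$ and is at least $D(e)$ there.
\end{lem}

\begin{proof}
By symmetry, consider the first case. For $v\in(v_i[s],v_i[e])$, let $z$ be the largest quantile with $v_i(z)\le v$. At a point $t$ just after the last one with $q_i=z$, we have $\tilde q_i(t)<z<q_i(t)$. The functions $U_i,\tilde U_i$ are convex, with optimal winning probabilities as subgradients. So, when the derivatives exist,
\[
U_i'(v)\le W_i(t)<\tilde W_i(t)\le\tilde U_i'(v).
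\]
Finally, $i$ rises at $e$ in $\tilde Q$, so~\eqref{eq:tight} gives $\Delta_i(v_i[e])\le D(e)$.
\end{proof}

The next lemma shows that the paths can merge only at the end of a gap.

\begin{lem}\label{lem:merge}
Some bidder rises at $s^*$ in one path and is slack throughout an interval $(s^*-\varepsilon,s^*)$ in the other.
\end{lem}

\begin{proof}
Suppose not. Let $N$ be the set of bidders that rise at $s^*$ in at least one path. In both paths, each $j\in N$ then has tight points accumulating at $s^*$ from the left. So it is tight at $s^*$ in both, and $\Delta_j(v_j[s^*])=0$. Bidders outside $N$ are frozen near $s^*$, with $x_j=0$. Let $r_j=s^*y_j(s^*)$, and let $1$ and $2$ be the members of $N$ with the largest $r_j$. All estimates below are as $s\uparrow s^*$.

\emph{Step 1: bidders $1$ and $2$.} Consider either path. Let $a,b$ be the rising bidders with the largest and second largest $y$. By~\eqref{eq:foc}, almost everywhere $\theta_b\le\frac12$ and
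\[
3\theta_b\ge1-\theta_a=(1-\theta_b)y_b/y_a\ge y_b/(2y_a).
\]
By Lemma~\ref{lem:order}, $y_a$ and $y_b$ are the two largest $y_j$ in $N$. So $\theta_b$ is bounded away from zero, and there is $\varepsilon>0$ with $\beta'\le(1-\varepsilon)y_j$ for $j=1,2$ near $s^*$. If such a $q_j$ were constant on an interval starting at a tight point, its line would cross above $\beta$, contradicting~\eqref{eq:line}. Hence $1$ and $2$ rise at every point near $s^*$, with $\theta_j\ge\varepsilon$.

Put $\gamma=(1/r_1+1/r_2)^{-1}$. Since $\theta_1+\theta_2\le1$, equation~\eqref{eq:foc} gives $y_k\ge\beta'\ge(1/y_1+1/y_2)^{-1}$ almost everywhere that $k$ rises. Thus $r_k\ge\gamma$ for all $k\in N$.

Let $m(s)=\max_j\max_{[s,s^*]}|x_j|$, which is positive for $s<s^*$. For $j=1,2$, the lower bound on $\theta_j$ gives $|\sigma_j(z)-\tilde\sigma_j(z)|=O(m(s))$ for $z$ between $\min\{q_j(s),\tilde q_j(s)\}$ and $q_j(s^*)$. As $\sigma_j$ is continuous there, $U_j'(v)=\sigma_j(z)/z$ for almost every corresponding $v$, where $v_j(z)\le v\le v_j^+(z)$; likewise for $\tilde U_j$. Integrating from $v_j[s^*]$ and using left continuity of $v_j$, we find that $\Delta_j(v_j[s])$ and $\Delta_j(\tilde v_j[s])$ are $o(m(s))$.

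Now~\eqref{eq:slack} and~\eqref{eq:tight} give $D=-r_jx_j+o(m)$ for $j=1,2$. Let $M(s)=\max_{[s,s^*]}\max\{|x_3|,|x_4|\}$. Since $\sum_jx_j=0$, we obtain $m=O(M)$, so $M>0$, and
\begin{equation}\label{eq:D}
D=\gamma(x_3+x_4)+o(M).
\end{equation}

\emph{Step 2: bidders $3$ and $4$.} Let $\{k,l\}=\{3,4\}$. When $x_k(s)\ne0$, let $e_k$ be the next zero of $x_k$ and put
\[
E_k(s)=\operatorname{sgn}(x_k(s))\,\big(2x_k(s)+x_l(s)-x_l(e_k)\big).
\]
Call $k$ \emph{large} at $s$ if $x_k(s)\neq 0$ and $E_k(s)\ge M(s)/10$. If $x_k(s)>0$, then~\eqref{eq:slack}, Lemma~\ref{lem:exc} and~\eqref{eq:D} bound its slack in $Q$ from below by
\[
r_kx_k(s)+D(s)-D(e_k)-o(M)\ge\gamma E_k(s)-o(M).
\]
So near $s^*$ a large bidder has slack at least $\gamma M/20$, in $Q$ if $x_k>0$ and in $\tilde Q$ if $x_k<0$. We also have
\begin{equation}\label{eq:E}
E_3+E_4\ge x_3-x_4-M\quad\text{if }x_3>0>x_4,
\end{equation}
because $x_4(e_3)\le0$ if $e_3\le e_4$, and $x_3(e_4)\ge0$ otherwise.

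\emph{Step 3: near $s^*$, the two are never large together.} Suppose both are large at $t$, with $x_3(t)>0$ by symmetry. Let $\rho\le t$ be the last point at which $3$ or $4$ is tight in $Q$; it tends to $s^*$ with $t$. On $[\rho,t]$ both $x_3$ and $x_4$ are nonincreasing. If their total decrease is $d$, then $M(\rho)\le M(t)+d$ and $E_3(\rho)\ge E_3(t)+d$. So $3$ is large and slack at $\rho$, and $4$ is tight there. If $x_4(t)>0$, the same argument would make $4$ slack. Hence $x_4(t)<0$.

Let $\sigma<\rho$ be the last tight point of $3$ in $Q$ before $\rho$. The affine function $\ell_{4,\rho}-\ell_{3,\rho}$ is nonpositive at $\sigma$ and at least $\gamma M(t)/20$ at $\rho$. Evaluating it at $0$ gives
\[
u_4(t)-u_3(t)\ge\frac{\sigma}{\rho-\sigma}\cdot\frac{\gamma M(t)}{20}.
\]
Thus $(u_4(t)-u_3(t))/M(t)\to\infty$ along any sequence of such points tending to $s^*$. Symmetrically, $(\tilde u_3(t)-\tilde u_4(t))/M(t)\to\infty$. But by Lemma~\ref{lem:exc} and~\eqref{eq:D},
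\[
(\tilde u_3-u_3)+(u_4-\tilde u_4)\le\Delta_3(v_3[t])-\Delta_4(\tilde v_4[t])\le D(e_3)-D(e_4)=O(M(t)),
\]
a contradiction.

\emph{Step 4: they are large together at points arbitrarily near $s^*$.} Take a point near $s^*$ where $\max\{|x_3|,|x_4|\}=M$; by symmetry, say $x_3=M$. If $3$ is not large, then $x_4<-0.9M$, and $4$ is large by~\eqref{eq:E}. After exchanging bidders and paths if necessary, we therefore have a point at which $3$ is large and $x_3\ge0.9M$.

Move left as long as these two conditions hold, stopping at $t$. They hold at $t$ by continuity. As $3$ is slack in $Q$ throughout the move, $t$ is still near $s^*$.

If $E_3(t)=M/10$, then $x_4(t)\le-0.7M$, and $4$ is large by~\eqref{eq:E}. Otherwise $3$ remains large just before $t$, so $x_3$ is nonincreasing there, and it is the condition $x_3\ge0.9M$ that fails at points approaching $t$. This requires $x_3(t)=0.9M$ and $|x_4(t)|=M$. Then $E_4(t)\ge2M-0.9M-M$, so again $4$ is large. This contradicts Step~3.
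\end{proof}

\begin{lem}\label{lem:far}
Suppose that $s_0>0$ or that some bidder is a dummy. Then no bidder is a dummy and, with $\tilde U_i$ unshifted,
\[
\max_i\max_{0\le v\le\bar v}|U_i(v)-\tilde U_i(v)|\ \ge\ \frac{(v^*s_0)^2}{2\bar v},
\]
where $v^*$ is the value at $s^*$ of a bidder that rises there in one of the paths.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:merge}, we may assume that bidder $4$ rises at $s^*$ in $\tilde Q$, while in $Q$ it is slack on $(s_L,s^*)$ and tight at $s_L$. We keep $Q$ unshifted. On $[s_L,s^*]$ its quantile, value, profit and line in $Q$ are constant; call them $\kappa$, $v^*$, $u^*$ and $\ell^*(t)=y^*t-u^*$. We have $\tilde q_4<\kappa$ below $s^*$. By~\eqref{eq:tight} at $s^*$,
\begin{equation}\label{eq:u4}
\tilde u_4(s)\le\tilde U_4(v^*)\le u^*\quad\text{for }s\le s^*.
\end{equation}
Consequently $\tilde\beta\ge\ell^*$ up to $s^*$, strictly at points $0<s<s^*$.

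\emph{Step 1: the lower end of the gap.} We have $D(s_L)<0$. If $s_L>0$, this follows from $\beta(s_L)=\ell^*(s_L)$. If $s_L=0$, then $u^*=0$. The unshifted profit $\tilde u_4(s^*)+\tilde\beta(0)$ is positive by nondegeneracy, so~\eqref{eq:u4} gives $\tilde\beta(0)>0=\beta(0)$.

Fix $s^\circ\in(s_L,s^*)$ with $D<0$ on $[s_L,s^\circ]$. For all small $\delta>0$,
\begin{equation}\label{eq:margin}
v_j(z)>y^*z\quad\text{and}\quad U_j(v_j(z))\ge u^*+\delta\qquad\text{for }j\le3,\ z\in(q_j(s^\circ),q_j(s^*)].
\end{equation}
The first inequality is Lemma~\ref{lem:order}. For the second, let $z\downarrow q_j(s^\circ)$. The lines $\ell_{j,\sigma_j(z)}$ converge to a line that meets $\beta$ at a point of $[s^\circ,s^*)$, where it exceeds $\ell^*$. It is at most $\ell^*$ at $s_L$. If $s_L>0$, it is therefore strictly below $\ell^*$ at $0$, as required. If $s_L=0$, there is a dummy, so $j$ rises at $s^\circ$ by Lemma~\ref{lem:basic}(b), and $u_j(s^\circ)>0=u^*$.

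Say that $j\le3$ is \emph{behind} at $s$ if $x_j(s)<0$. Every $j$ that is behind at $s^\circ$ has $\Delta_j(\nu)<0$, where $\nu=\tilde v_j[s^\circ]$. To see this, let $\sigma=\tilde\sigma_j(\tilde q_j(s^\circ))$ and $y=\tilde y_j(s^\circ)>y^*$. Then $\tilde U_j(\nu)=y\sigma-\tilde\beta(\sigma)$, while $U_j(\nu)>yt-\beta(t)$ for all positive $t\le s^\circ$. If $\sigma\ge s_L$, this gives $\Delta_j(\nu)\le D(\sigma)<0$. Otherwise
\[
\tilde U_j(\nu)\le y\sigma-\ell^*(\sigma)\le ys_L-\beta(s_L)<U_j(\nu).
\]

Say that $j$ is \emph{marked} at $s$ if it is behind and $\Delta_j(\tilde v_j[s])\le-\delta$. Fix $\delta$ so small that~\eqref{eq:margin} holds, $D(s^\circ)\le-\delta$, and every bidder behind at $s^\circ$ is marked.

\emph{Step 2: checkpoints.} The following facts hold on $[s^\circ,s^*)$.
\begin{enumerate}
\item[(M1)] A marked bidder $j$ stays marked until the next zero $t$ of $x_j$, and $D(t)\le-\delta$. This is Lemma~\ref{lem:exc}.
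\item[(M2)] If $D\le-\delta$, a bidder that is behind and unmarked is frozen in $\tilde Q$. This follows from~\eqref{eq:tight}.
\item[(M3)] If $j$ is behind, unmarked and frozen in $\tilde Q$, then $4$ is frozen in $\tilde Q$ and the other two bidders rise there. Indeed, $\tilde u_j>u^*\ge\tilde u_4$ by~\eqref{eq:margin} and~\eqref{eq:u4}, so $4$ is frozen by Lemma~\ref{lem:order}. Since $\tilde q_j>f_j$ and another bidder rises, Lemma~\ref{lem:basic}(b) gives two rising bidders.
\end{enumerate}
Similarly, at least two of the bidders $1,2,3$ rise in $Q$ at each point of $(s_L,s^*)$.

A point $s\in[s^\circ,s^*]$ is a \emph{checkpoint} if $D(s)\le-\delta$ and one of the following holds:
\begin{enumerate}
\item[(i)] every bidder that is behind is marked;
\item[(ii)] $x_1,x_2,x_3\le0$ and at least two bidders are behind.
\end{enumerate}
The point $s^\circ$ is a checkpoint and $s^*$ is not. Some bidder is marked at every checkpoint: in case (i) because $x_4>0$, and in case (ii) by (M2) and (M3).

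There is a last checkpoint. Suppose that checkpoints increase to $s$, so that $D(s)\le-\delta$, and that (i) fails at $s$, say for bidder $3$. By (M2) and (M3), $\tilde q_3$ and $\tilde q_4$ are constant just before $s$. The nearby checkpoints therefore satisfy (ii), so they have $x_1,x_2\le0$ and $x_3+x_4>0$. As $x_3+x_4$ is nondecreasing there, (ii) holds at $s$.

\emph{Step 3: an inner gap.} Let $s$ be the last checkpoint, let bidder $1$ be marked there, and let $t$ be the next zero of $x_1$. By (M1), $D(t)\le-\delta$, so $t<s^*$. Since $t$ is not a checkpoint, we can label the other bidders so that $3$ is behind and unmarked at $t$, and $x_2(t)\ge0$. By (M2) and (M3), bidders $1$ and $2$ rise at $t$ in $\tilde Q$. As $x_3(t)$ and $x_4(t)$ are nonzero, \emph{no bidder is a dummy}. In particular $s_0>0$.

Put
\[
s_1=\tilde\sigma_3(\tilde q_3(t))<t,\qquad\alpha_j=\tilde q_j(s_1),\qquad\omega=v_3(\alpha_3),\qquad\eta=\alpha_3\alpha_4/\kappa<\alpha_3.
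\]
By (M3), only $1$ and $2$ rise in $\tilde Q$ on $(\max\{s,s_1\},t]$. We have $s_1>s$. Otherwise $3$ is behind and unmarked at $s$, so (ii) gives $x_3+x_4>0$ there; this sum is then nondecreasing on $[s,t]$, yet equals $-x_2(t)\le0$ at $t$. Since $x_1(t)=0$, we also have
\begin{equation}\label{eq:ratio}
\eta/q_3(t)=q_2(t)/\tilde q_2(t)\ge1.
\end{equation}

On $(s_1,t]$, equation~\eqref{eq:foc} reads
\begin{equation}\label{eq:two}
\tilde\beta'=\alpha_3\alpha_4\,v_1(\tilde q_1)\,\tilde q_2'=\alpha_3\alpha_4\,v_2(\tilde q_2)\,\tilde q_1'.
\end{equation}
Let $R_j=v_j^+(\alpha_j)\tilde W_j(s_1)$ for $j=1,2$, and $R_3=\omega\tilde W_3(s_1)$. By~\eqref{eq:margin}, $R_3\ge v^*s_0$, and by Lemma~\ref{lem:order}, $R_1,R_2\ge R_3$. By~\eqref{eq:two}, the right derivative of $\tilde\beta$ at $s_1$ is $(1/R_1+1/R_2)^{-1}/s_1$. By~\eqref{eq:line} for bidder $3$, it is at least $R_3/s_1$. Therefore
\begin{equation}\label{eq:sep}
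\tilde U_2(v_2^+(\alpha_2))-\tilde U_3(\omega)=R_2-R_3\ge\frac{R_2R_3}{R_1}\ge\frac{(v^*s_0)^2}{\bar v}.
\end{equation}
The left side does not depend on the shift. So it remains to prove that
\begin{equation}\label{eq:goal}
U_2(v_2^+(\alpha_2))\le U_3(\omega).
\end{equation}

Let $t_0<t$ be the last point at which $q_2=\alpha_2$. For $\rho\in[\max\{s,t_0\},t]$ define
\[
c(\rho)=\int_{\alpha_2}^{q_2(\rho)}\frac{dz}{v_2(z)}-\int_{\alpha_1}^{q_1(\rho)}\frac{dz}{v_1(z)}.
\]
The integrands are bounded, by~\eqref{eq:margin} and $R_2>0$. Step~4 finds a point $t'$ in this interval with
\begin{equation}\label{eq:lead}
\omega\,c(t')>\eta-q_3(t'),
\end{equation}
and Step~5 deduces~\eqref{eq:goal}.

\emph{Step 4: proof of~\eqref{eq:lead}.} For $\rho\in[s,s_1]$, let $\mu(\rho)\in(\rho,t)$ be the last point at which $q_1=\tilde q_1(\rho)$. Let $J$ be the largest interval in $[s,s_1]$ that contains $s_1$ and on which
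\[
\tilde q_3(\rho)>q_3(\mu(\rho)).
\]
As $\mu$ is nondecreasing, either $J=[s,s_1]$, or $J=(r,s_1]$ with $\tilde q_3(r)\le q_3(\mu(r))$. Bidder $3$ is behind on $J\cup[s_1,t]$, and is unmarked there by Lemma~\ref{lem:exc}. We claim that
\begin{equation}\label{eq:J}
\text{on $J$, bidder $1$ rises in $\tilde Q$, with $\tilde y_1>\tilde y_3$ and $\tilde u_1>\tilde u_3$.}
\end{equation}
Where $3$ is frozen in $\tilde Q$, this follows from (M3) and Lemma~\ref{lem:order}. Suppose that $3$ rises at $\rho\in J$, and let $\rho'=\sigma_1(\tilde q_1(\rho))\in(\rho,\mu(\rho)]$. Since $1$ is marked and $3$ is not,
\[
\tilde v_3[\rho]\big(W_3(\rho')-\tilde W_3(\rho)\big)<\beta(\rho')-\tilde\beta(\rho)+\delta\le\tilde v_1[\rho]\big(W_1(\rho')-\tilde W_1(\rho)\big).
\]
Put $Z=q_2(\rho')\kappa-\tilde q_2(\rho)\tilde q_4(\rho)$. The difference on the left is $\tilde q_1(\rho)Z$. The difference on the right is positive, as $\rho'>\rho$, and is at most $\tilde q_3(\rho)Z$. Hence $Z>0$ and $\tilde y_1>\tilde y_3$. By Lemma~\ref{lem:order}, bidder $1$ rises. Both bidders are then tight, so $\tilde u_1>\tilde u_3$. This proves~\eqref{eq:J}.

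\emph{Case A: $J=(r,s_1]$ and $\mu(r)\ge t_0$.} Take $t'=\mu(r)$. By~\eqref{eq:foc}, almost everywhere on $J$,
\[
\frac{\tilde q_j'(\rho)}{v_j(\tilde q_j(\rho))}=\frac{\tilde\theta_j(1-\tilde\theta_j)}{\rho\,\tilde\beta'(\rho)}\qquad(j=1,3).
\]
By~\eqref{eq:J}, $\tilde\theta_1\ge\tilde\theta_3$. As $\tilde\theta_1+\tilde\theta_3\le1$, the expression for $j=1$ is at least that for $j=3$. Thus
\[
c(t')\ge\int_{\tilde q_1(r)}^{\alpha_1}\frac{dz}{v_1(z)}\ge\int_{\tilde q_3(r)}^{\alpha_3}\frac{dz}{v_3(z)}\ge\frac{\alpha_3-q_3(t')}{\omega},
\]
which gives~\eqref{eq:lead}.

\emph{Case B: all other situations.} Take $t'=t_0$. We have $t_0\ge s$. This is clear if $t_0>\mu(r)$; and if $J=[s,s_1]$, then (ii) holds at $s$, so $q_2(s)\le\alpha_2$.

Let $z_0=q_1(t_0)$. Then $z_0<\alpha_1$. Otherwise $t_0>s_1$, and~\eqref{eq:ratio} gives $W_1(t_0)\le\alpha_2\eta\kappa=\tilde W_1(s_1)\le\tilde W_1(t_0)$, although $1$ is behind at $t_0$. In particular $c(t_0)>0$.

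Let $r_0$ be the first point of $[s,s_1]$ with $\tilde q_1\ge z_0$. Then $r_0\in J$ and $r_0\le t_0\le\mu(r_0)$. Put $\nu=\tilde v_1[r_0]$ and $\phi=\nu W_1-\beta$. We claim that
\begin{equation}\label{eq:phi}
\phi(t_0)\ge\tilde u_1(r_0)+\delta.
\end{equation}
This lower bound holds at some $\rho_0\in[s,t_0]$. If $\tilde q_1(r_0)=z_0$, take $\rho_0=\sigma_1(z_0)$ and use that $1$ is marked. Otherwise $r_0=s$; take $\rho_0=s$ and use~\eqref{eq:J}, $D(s)\le-\delta$ and $W_1(s)>\tilde W_1(s)$.

On $[\rho_0,t_0]$ we have $v_1(q_1)\le\nu$ and $u_3\le U_3(\tilde v_3[r_0])<\tilde u_3(r_0)+\delta$. Where $1$ rises in $Q$, equation~\eqref{eq:foc} gives $\phi'\ge0$. Where $1$ is frozen, $3$ rises. If also $\phi>u_3$, then $\nu W_1>v_3(q_3)W_3$, and
\[
\beta'=v_3(q_3)W_3\,q_2'/q_2\le\nu W_1\,q_2'/q_2\le\nu W_1'.
\]
So $\phi'\ge0$ almost everywhere on $\{\phi>\tilde u_3(r_0)+\delta\}$. As $\tilde u_1(r_0)>\tilde u_3(r_0)$, this proves~\eqref{eq:phi}.

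Put $L=\omega\alpha_2\alpha_4$ and $b=\tilde\beta(r_0)+\nu(W_1(t_0)-\tilde W_1(r_0))$. Then $b\ge\tilde\beta(r_0)$, and $b\ge\beta(t_0)+\delta$ by~\eqref{eq:phi}. We show that
\[
H(\rho):=L(\tilde q_1(\rho)-z_0)+b-\tilde\beta(\rho)\ge0\quad\text{on }[r_0,s_1].
\]
This holds at $r_0$. If $3$ rises at $\rho$ in $\tilde Q$, as it does at $s_1$, then because it is unmarked,
\[
\tilde\beta(\rho)-b\le\tilde v_3[\rho]\big(\tilde W_3(\rho)-W_3(t_0)\big)\le L(\tilde q_1(\rho)-z_0).
\]
So $H\ge0$ on the closure of the set of these points. On each complementary interval, (M3) and~\eqref{eq:foc} give $d\tilde\beta=\tilde q_3\tilde q_4v_2(\tilde q_2)\,d\tilde q_1$ with $\tilde q_3\tilde q_4$ constant. Thus $H$ is concave as a function of $\tilde q_1$ there, and is again nonnegative.

The function $1/v_1(\tilde q_1)$ is positive, nonincreasing and at most $1/\nu$ on $[r_0,s_1]$. Integration by parts, followed by $d\tilde\beta=v_1(\tilde q_1)\,d\tilde W_1$, gives
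\[
0\le\frac{H(r_0)}\nu+\int_{r_0}^{s_1}\frac{dH}{v_1(\tilde q_1)}\le L\,c(t_0)+W_1(t_0)-\tilde W_1(s_1).
\]
That is, $(\alpha_4/\kappa)\,\omega\,c(t_0)\ge\eta-q_3(t_0)$. Since $\alpha_4<\kappa$ and $c(t_0)>0$, we get~\eqref{eq:lead}.

\emph{Step 5: proof of~\eqref{eq:goal}.} Suppose that it fails. Then $u_2>U_3(\omega)\ge u_3$ on $(t_0,t]$. Wherever $2$ rises in $Q$ in this interval, $v_2(q_2)W_2=u_2+\beta>\omega W_3$, that is,
\begin{equation}\label{eq:m2}
q_2/v_2(q_2)<q_3/\omega.
\end{equation}
Bidder $2$ rises throughout $(t',t]$, since otherwise $3$ would rise while $2$ is frozen, contrary to Lemma~\ref{lem:order}. Where $1$ also rises,~\eqref{eq:foc} gives $v_1(q_1)W_1'=v_2(q_2)W_2'\ge v_2(q_2)W_2\,q_1'/q_1$. So almost everywhere on $(t',t]$,
\[
\frac{q_1'}{v_1(q_1)}\le\frac{q_2}{v_2(q_2)}\Big(\frac{q_2'}{q_2}+\frac{q_3'}{q_3}\Big)\le\frac{q_2'}{v_2(q_2)}+\frac{q_3'}\omega .
\]
Hence $\omega c+q_3$ is nondecreasing, and~\eqref{eq:lead} yields $\omega c(t)>\eta-q_3(t)$.

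On the other hand,~\eqref{eq:two} gives the two-bidder matching identity $\int_{\alpha_1}^{\tilde q_1(t)}dz/v_1=\int_{\alpha_2}^{\tilde q_2(t)}dz/v_2$. Using $q_1(t)=\tilde q_1(t)$, then~\eqref{eq:m2} and~\eqref{eq:ratio}, we obtain
\[
\omega c(t)=\omega\int_{\tilde q_2(t)}^{q_2(t)}\frac{dz}{v_2(z)}\le q_3(t)\log\frac{\eta}{q_3(t)}\le\eta-q_3(t).
\]
This contradiction proves~\eqref{eq:goal}, which together with~\eqref{eq:sep} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Two distinct nondegenerate equilibria give two distinct nondegenerate paths. If $n\le3$, one of the four bidders is a dummy, contradicting Lemma~\ref{lem:far}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:four}}

By Lemma~\ref{lem:fixed} and Theorem~\ref{thm:three}, it remains to prove uniqueness for four bidders, none of them reliable.

We use the fixed point index for correspondences with closed graph and nonempty convex values from a compact convex subset of a Banach space to itself \citep{FP75,McL18}. It assigns an integer to each relatively open set with no fixed point on its boundary. The whole set has index $1$. If finitely many disjoint open sets contain all the fixed points, their indices sum to $1$. The index of an open set is constant along a homotopy of such correspondences that has a closed graph and no fixed point on the boundary of the set.

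We measure the distance between paths, possibly of different boxes, by the uniform distance between their functions $g$. In the parameter $\tau$, the pairs $(g,\beta)$ of all paths are uniformly Lipschitz. They also form a closed set. Indeed,~\eqref{eq:path} passes to the limit at each $z\in(f_i,h_i)$ that the limiting $q_i$ attains only once, and then extends to all $z$ by left continuity. So the set of paths is compact. Since $g$ determines $\beta$, both $\beta$ and the functions $U_i$ on $[0,\bar v]$ depend uniformly continuously on $g$.

Call a box \emph{regular} if each $v_i$ is bounded away from zero on $(f_i,h_i]$.

\begin{lem}\label{lem:regular}
A regular box has exactly one path.
\end{lem}

\begin{proof}
Let $B=[f,h]$ be regular. By Lemma~\ref{lem:far} and uniform continuity, there is $\varepsilon>0$ such that, for every box $[f,h']\subseteq B$, any two distinct paths of that box are more than $3\varepsilon$ apart.

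Let $Q$ be a path of $B$. For $a\in[s_0,\bar s]$, its restriction $Q_a$ to $[s_0,a]$ is a path of $B_a=[f,q(a)]$, and depends continuously on $a$. Let $O_a\subseteq X\times Y$ be the set of pairs whose first component is at distance less than $\varepsilon$ from $Q_a$.

For $a'$ near $a$, Lemma~\ref{lem:fixed} and the choice of $\varepsilon$ show that every fixed point of $\Gamma_{B_{a'}}$ in the closure of $O_a$ or of $O_{a'}$ has first component $Q_{a'}$, and so lies in both sets. The index of $\Gamma_{B_a}$ on $O_a$ is therefore locally constant in $a$, hence constant. At $a=s_0$ the set $X_{B_a}$ is a single point, so $O_a$ contains all the fixed points and has index $1$.

Thus the $\varepsilon$-neighborhood of every path of $B$ has index $1$. These neighborhoods are disjoint and finite in number, and they contain all the fixed points of $\Gamma_B$. Their indices sum to $1$, so there is exactly one.
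\end{proof}

\begin{lem}\label{lem:approx}
Every path of the full box is a limit of paths of regular boxes with upper corner $(1,\dots,1)$.
\end{lem}

\begin{proof}
Let $\hat s$ be the last zero of $\beta$, and choose a bidder $i$ with $q_i>f_i$ on $(s_0,1]$. If $i$ rises at points decreasing to $\hat s$, let $a>\hat s$ be such a point. Otherwise let $a=\hat s$; in this case $\hat s>s_0$, and $q_i$ is constant on some interval $[\hat s,a']$ with $a'>\hat s$. In both cases $i$ rises at $a$.

Take the lower corner with $\hat f_j=q_j(a)$ for $j\ne i$ and any $\hat f_i\in(f_i,q_i(a)]$. First raise $q_i$ from $\hat f_i$ to $q_i(a)$ at bid $0$, and then follow $(q,\beta-\beta(a))$ on $[a,1]$. This is a path. The new initial segment offers nobody more than the point $a$ does. The values of $i$ assigned to it are at most $v_i[a]$, so they weakly prefer $a$ to every later point.

The new box is regular. For $i$ this follows from $\hat f_i>f_i$. If $a>\hat s$, the other bidders' values are at least $\beta(a)>0$. If $a=\hat s$, a bidder $j$ rising in $(\hat s,a']$ has value at least $f_jy_i(\hat s)$ by Lemma~\ref{lem:order}, and one rising later has value at least $\beta(a')$. Letting $a\to\hat s$ and $\hat f_i\to f_i$ gives the result.
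\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Suppose that the full box has distinct paths $Q$ and $\tilde Q$. Choose $s'$, just below their point $s^*$, with $q(s')\ne\tilde q(s')$ and with $q_i(s')>f_i$ for at least two bidders. Let $\mathcal C$ be the set of paths of the full box whose function $q$ agrees with that of $Q$ on $[s',1]$. It is closed, and it contains $Q$ but not $\tilde Q$.

It is also open among the paths of the full box. A path in $\mathcal C$ has a positive bid $b$ at $s'$, by Lemma~\ref{lem:basic}(b). If a sufficiently close path were not in $\mathcal C$, the two would have $s^*>s'$, and hence $v^*\ge b/2$. This contradicts Lemma~\ref{lem:far}. By compactness, there is $\varepsilon>0$ such that every path of the full box outside $\mathcal C$ is at distance at least $2\varepsilon$ from $\mathcal C$.

Approximate $Q$ and $\tilde Q$ as in Lemma~\ref{lem:approx}, and join the two lower corners by a segment. Every box along the segment is regular. By Lemma~\ref{lem:regular} it has a unique path, which by compactness varies continuously along the segment. Once the approximations are close enough, one of these paths is at distance exactly $\varepsilon$ from $\mathcal C$. As they improve, the segment shrinks to the lower corner of the full box. A limit point is then a path of the full box at distance $\varepsilon$ from $\mathcal C$, a contradiction.

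So the full box has exactly one path, and by Lemma~\ref{lem:path} the auction has exactly one equilibrium.
\end{proof}

\end{document}
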